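\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\F}{{\mathbb F}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\Gr}{{\rm Grass}}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\title[The Rosenthal--Sottile pole placement criterion]
{A Short Proof of the Rosenthal--Sottile\\ Pole Placement Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rosenthal and Sottile gave two conditions which together characterize
the linear systems, over an algebraically closed field, whose poles can
be placed arbitrarily by static output feedback. We derive their
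theorem from one determinant and a chain of two inclusions, one for
each condition. The proof needs no coprime factorization and holds for
every system over every field. The same determinant gives a proof by
hand of the known fact that generic real pole placement fails when the
numbers $m,p$ of inputs and outputs are even and there are $mp$ states.
\end{abstract}

\maketitle

\section{Preliminaries}

Fix a field $\F$ and positive integers $m,p,n$. A {\em system} is a
triple $(A,B,C)\in\F^{n\times n}\times\F^{n\times m}\times\F^{p\times n}$.
Let $\cP\subset\F[s]$ be the space of polynomials of degree at most
$n$, and let $\cM\subset\cP$ consist of the monic ones of degree $n$.
The {\em pole placement map} of the system is
$$
\chi:\ \F^{m\times p}\longrightarrow\cM,\qquad
K\longmapsto\det(sI-A-BKC).
$$
It is called {\em generically surjective} if it is onto for all systems
outside the zero set of some nonzero polynomial in the entries of
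$A,B,C$. We recall two results on generic systems as background.
Neither is used below.

\begin{thm}[Brockett and Byrnes~\cite{BB}]
Over $\C$, the map $\chi$ is generically surjective whenever $n\le mp$.
\end{thm}

\begin{thm}[Wang~\cite{W92}]
Over $\R$, the map $\chi$ is generically surjective whenever $n<mp$.
\end{thm}

For an individual system, the main theorem of Rosenthal and
Sottile~\cite[Theorem~2.1]{RS} gives necessary and sufficient
conditions for surjectivity, assuming that $\F$ is algebraically closed
and $n\le mp$. The conditions refer to a central projection of the
Grassmannian, a point of view taken from~\cite{BB,W96}. Our purpose is
to give a simpler proof of this theorem, which appears as
Theorem~\ref{main} below. The only earlier proof we know is the
original one, and Remark~\ref{compare} compares the two.

Over $\R$, generic surjectivity can fail when $n=mp$. Willems and
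Hesselink~\cite{WH} showed this for $(m,p)=(2,2)$, and Rosenthal and
Sottile~\cite[Example~2.4]{RS} for $(4,2)$ by a Gr\"obner basis
computation. Eremenko and Gabrielov~\cite{EG1,EG2} then proved it for
all even $m$ and $p$. Recently Hao~\cite{H} treated $(3,4)$ with a
computer certificate. After Theorem~\ref{main} we give a short version
of the argument for even $m$ and $p$, so that the example of~\cite{RS}
is recovered as well. The proof of Theorem~\ref{main} does not depend
on that part.

\section{Main Results}

For an $m\times(p+m)$ matrix $[X\ Y]$ with $Y$ square, put
\begin{equation}\label{Phi}
\Phi(X,Y)=\det\begin{bmatrix}sI-A&-B\\ XC&Y\end{bmatrix}\in\cP .
\end{equation}
The coefficient of $s^n$ in $\Phi(X,Y)$ is $\det Y$, and
$\Phi(-K,I)=\chi(K)$. Since $\Phi$ is multilinear and alternating in
the rows of $[X\ Y]$, it is a linear function
$$
L:\ {\textstyle\bigwedge^m}\F^{m+p}\longrightarrow\cP
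$$
of their exterior product.

Let $\PP^N=\PP(\bigwedge^m\F^{m+p})$, let $\Gr\subset\PP^N$ be the
Grassmannian of $m$-planes, and let $E=\PP(\ker L)$, with
$\dim\emptyset=-1$. Write $\F^N$ for the set of vectors whose Pl\"ucker
coordinate corresponding to $\det Y$ equals $1$, and regard it as an
affine chart of $\PP^N$. That coordinate of a vector $k$ is the
coefficient of $s^n$ in $L(k)$. Also, the planes with $\det Y\ne0$ are
the row spaces of the matrices $[-K\ I]$. Hence
\begin{equation}\label{chart}
\F^N=L^{-1}(\cM)\qquad\text{and}\qquad
\chi(\F^{m\times p})=L(\Gr\cap\F^N).
\end{equation}
In particular $\F^N$ is disjoint from $E$.

\begin{thm}[Rosenthal and Sottile~\cite{RS}, for $\F$ algebraically
closed and $n\le mp$]\label{main}
Let $(A,B,C)$ be any system over any field $\F$. Its pole placement map
is surjective if and only if
\begin{enumerate}
\item[(a)] $\dim E=N-n-1$, and
\item[(b)] $\spn(E,y)\cap\Gr\ne E\cap\Gr$ for every
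$y\in\F^N\setminus E$.
\end{enumerate}
\end{thm}

\begin{proof}
By~\eqref{chart}, $\chi$ is surjective exactly when both inclusions
$$
L(\Gr\cap\F^N)\ \subseteq\ L(\F^N)\ \subseteq\ \cM
$$
are equalities.

For $y\in\F^N$, the points of $\spn(E,y)$ outside $E$ are those of
$y+\ker L$, that is, the points of $\F^N$ where $L$ takes the value
$L(y)$. Condition (b) says that one of them always lies in $\Gr$. This
is equality in the first inclusion.

Since $\F^N=L^{-1}(\cM)$ and $\cM$ spans $\cP$, the second inclusion is
an equality exactly when $L$ is onto. As $\dim E=N-\rank L$, this is
condition~(a).
\end{proof}

\begin{rem}\label{compare}
In~\cite{RS} the map $L$ is built from a left coprime factorization
$C(sI-A)^{-1}B=D(s)^{-1}N(s)$ with $\det D(s)=\det(sI-A)$. Given such a
factorization, Schur complements show that
\begin{equation}\label{schur}
\begin{aligned}
\Phi(X,Y)&=\det(sI-A)\,\det\bigl(Y+XC(sI-A)^{-1}B\bigr)\\
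&=\det\begin{bmatrix}D(s)&-N(s)\\ X&Y\end{bmatrix}.
\end{aligned}
\end{equation}
The last determinant is the one expanded in~\cite{RS}, except that
$N(s)$ is written there for $-N(s)$. This amounts to replacing $B$ by
$-B$, which does not change the image of $\chi$. So Theorem~\ref{main}
contains their theorem, with either sign.

The observation that $\spn(E,y)\setminus E$ is a fiber of the
projection is also the heart of the proof in~\cite{RS}, which makes no
essential use of algebraic closure either. We have simplified that
proof in two ways. First, the linearity of $L$ and its leading
coefficient are read off from~\eqref{Phi}. This removes the transfer
function, its coprime factorization and the degrees of the minors of
$[D(s)\ N(s)]$, along with the minimality of the system that such a
factorization presupposes. Second, each condition is identified with
one equality of sets, so the two implications need no separate
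arguments. The determinant~\eqref{Phi} itself is not new. It occurs
with $Y=I$ in~\cite[Lemma~1.1]{RS}, and with general $Y$
in~\cite[\S4]{H}.
\end{rem}

We now turn to real systems with $n=mp$. The use of a system whose
closed loop polynomials are Wronskians, and the strategy of putting all
but two poles at $\pm i$ and comparing exponents there, are due to
Eremenko and Gabrielov~\cite{EG1,EG2}. What follows is a condensed
presentation of that strategy.

The {\em frequencies} of a trigonometric polynomial
$\sum c_ke^{ik\theta}$ are the integers $k$ with $c_k\ne0$. We write
$\Wr$ for the Wronskian determinant. A change of basis multiplies it by
a nonzero constant.

\begin{lem}\label{trig}
Let $U$ be a complex vector space of trigonometric polynomials having
only odd frequencies. Suppose that $U$ is closed under complex
conjugation and has even dimension $m\ge2$. Then the Wronskian of a
basis of $U$ is not of the form $c\cos2\theta$ with $c\in\C$.
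\end{lem}

\begin{proof}
Suppose it is. By elimination, choose a basis $u_1,\dots,u_m$ whose
highest frequencies satisfy $a_1>\dots>a_m$. The Vandermonde
determinant of the numbers $ia_j$ is nonzero, so the Wronskian is
nonzero and has highest frequency $\sum a_j$. Thus $\sum a_j=2$. We
argue by induction on $m$.

If $m=2$, then $a_2$ is odd and less than $1$. So
$u_2=\sum c_ke^{ik\theta}$ has only negative frequencies, and
$\bar u_2,u_2$ is a basis of $U$. Its Wronskian
$\bar u_2u_2'-\bar u_2'u_2$ has constant term $2i\sum k|c_k|^2\ne0$,
whereas that of $\cos2\theta$ is zero.

Let $m\ge4$. For $1\le j\le m/2$, the subspaces $\spn(u_j,\dots,u_m)$
and $\spn(\bar u_{m+1-j},\dots,\bar u_m)$ of $U$ have dimensions adding
up to $m+1$. They therefore share a nonzero element, whose frequencies
lie in the interval $[-a_{m+1-j},\,a_j]$. The lengths of these
$m/2\ge2$ intervals are nonnegative even integers with sum $2$, so one
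of them is zero. Hence $U$ contains $e^{ia\theta}$ for some odd $a$,
and also $e^{-ia\theta}$.

These two functions span the kernel of $T=d^2/d\theta^2+a^2$, so $TU$
satisfies the hypotheses with dimension $m-2$. Extend them to a basis
of $U$ by $v_3,\dots,v_m$. In the Wronskian matrix, add $a^2$ times row
$r-2$ to row $r$, for $r=m,\dots,3$ in turn. The result is block
triangular, and gives
$$
\Wr(e^{ia\theta},e^{-ia\theta},v_3,\dots,v_m)
=-2ia\,\Wr(Tv_3,\dots,Tv_m).
$$
This contradicts the induction hypothesis.
\end{proof}

We shall use the standard realization theorem~\cite[\S6.4]{K}. Let
$R(s)$ and $S(s)$ be real polynomial matrices of sizes $p\times m$ and
$m\times m$, such that $\det S$ has degree $n$ and $RS^{-1}$ vanishes at
infinity. Then there is a real system with $n$ states for which
$C(sI-A)^{-1}B=RS^{-1}$ and $\det(sI-A)$ is a constant multiple of
$\det S$.

\begin{thm}[Eremenko and Gabrielov~\cite{EG2}]\label{real}
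Let $\F=\R$, let $m$ and $p$ be even, and let $n=mp$. For all systems
in some nonempty Euclidean open set, the image of $\chi$ omits
$$
\phi(s)=(s^2-1)(s^2+1)^{n/2-1}.
$$
In particular $\chi$ is not generically surjective.
\end{thm}

\begin{proof}
Put $d=m+p-1$, an odd number. Consider the matrix whose row $j$, for
$0\le j\le d$, consists of $s^j$ and its first $m-1$ derivatives. Let
$R$ be its first $p$ rows and $S$ its last $m$ rows. The maximal minor
on rows $j_1,\dots,j_m$ is a nonzero constant times
$s^{j_1+\dots+j_m-m(m-1)/2}$. So $\det S=cs^n$ with $c\ne0$, and all
other maximal minors have lower degree. By Cramer's rule $RS^{-1}$
vanishes at infinity. Let $\Sigma$ be a system realizing it as above.
The first equality in~\eqref{schur} holds for every system, and for
$\Sigma$ it gives
$$
c\,\Phi(X,Y)=\det(XR+YS)=\Wr(f_1,\dots,f_m),
$$
where $f_r$ is the polynomial whose coefficients of $1,s,\dots,s^d$
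form row $r$ of $[X\ Y]$.

Let $[X\ Y]$ be real of rank $m$. The functions
$u_r=\cos^d\theta\,f_r(\tan\theta)$ are linearly independent real forms
of degree $d$ in $\cos\theta$ and $\sin\theta$, so their complex span
satisfies the hypotheses of Lemma~\ref{trig}. By the product and chain
rules,
\begin{align*}
\Wr(u_1,\dots,u_m)
&=(\cos\theta)^{md-m(m-1)}\,\Wr(f_1,\dots,f_m)(\tan\theta)\\
&=c\cos^n\theta\;\Phi(X,Y)(\tan\theta).
\end{align*}
Since $\cos^n\theta\,\phi(\tan\theta)=-\cos2\theta$, the lemma shows
that $\Phi(X,Y)\notin\R\phi$.

We finish by compactness, as in~\cite[\S4]{H}. The line $\R\phi$ is
closed, $\Phi$ is continuous in $(A,B,C,X,Y)$, and the matrices
$[X\ Y]$ with orthonormal rows form a compact set. So
$\Phi(X,Y)\notin\R\phi$ for all these matrices and all systems in some
neighborhood of $\Sigma$. Orthonormalizing the rows of $[-K\ I]$
multiplies $\Phi(-K,I)=\chi(K)$ by a nonzero real number. Hence
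$\chi(K)\ne\phi$ for every real $K$ and every system in that
neighborhood.
\end{proof}

\begin{exmp}
Taking $m=4$, $p=2$ and $n=8$ recovers the assertion
of~\cite[Example~2.4]{RS}. Transposition, $(A,B,C)\mapsto(A^T,C^T,B^T)$,
exchanges $m$ and $p$ and preserves the image of $\chi$, so only the
two-dimensional case of Lemma~\ref{trig} is needed here. Explicitly,
the transpose of the system $\Sigma$ with two inputs and four outputs
has transfer function
$$
\begin{bmatrix}s^4&s^5\\ 4s^3&5s^4\end{bmatrix}^{-1}
\begin{bmatrix}1&s&s^2&s^3\\ 0&1&2s&3s^2\end{bmatrix}.
$$
For this system and all sufficiently close ones, no real compensator
gives the closed loop polynomial $(s^2-1)(s^2+1)^3$. The system found
by computer in~\cite{RS} is a different one. It has the further
property, which we do not recover, of omitting a polynomial with only
real roots.
\end{exmp}

\end{document}
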